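# Price coordination of plug-in electric vehicle charging: a sharp threshold between guaranteed convergence and undecidability

Claude

*Autonomous unpublished manuscript*

## Abstract

Ma, Zou, Ran, Shi and Hiskens coordinate plug-in electric vehicles (PEVs) by repeatedly moving a broadcast price toward the marginal generation cost. They prove convergence when $|1-\eta|+2\rho\eta<1$, where $\eta$ is the step size and $\rho$ bounds the loop gain. This paper determines how far that condition can be improved. Convergence from every initial price is guaranteed when $\eta(1+\rho)<2$. For every fixed rational $\eta\in(0,2)$ and $\rho$ with $\eta(1+\rho)>2$, no algorithm can decide whether a given instance converges from every initial price. The hard instances have 15 time periods, quadratic benefit functions, time-dependent piecewise quadratic local costs, and a marginal generation cost with three affine pieces. On the threshold itself, the question is decidable for piecewise quadratic rational data. Beyond it, convergent instances have no computable iteration bound, and convergence can fail without any price cycle.

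## 1. Introduction

Decentralized PEV charging schemes alternate between a broadcast signal and the vehicles' responses. Vehicles that react together can make the signal oscillate, so such schemes come with sufficient conditions for convergence. These conditions rest on deviation penalties (Ma, Callaway, & Hiskens, 2013; Gan, Topcu, & Low, 2013; Deori, Margellos, & Prandini, 2019) or on averaging (Grammatico, Parise, Colombino, & Lygeros, 2016).

The scheme of Ma, Zou, Ran, Shi, and Hiskens (2016) relies on averaging and on the curvature of battery degradation and demand charges. It allows a general convex generation cost. Their Corollary 4.1 gives convergence from every initial price, with an explicit iteration count, if $|1-\eta|+2\rho\eta<1$. Their simulations also show convergence where this inequality fails. It is natural to seek a test, however elaborate, that identifies exactly the convergent instances.

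This paper shows that, for piecewise quadratic rational data, such a test exists if and only if $\eta(1+\rho)\le2$. The positive half follows from a conditional-gradient argument of a familiar kind (see Bach, 2015). The main contribution is the negative half, which holds arbitrarily close to the threshold and for every step size in $(0,2)$. At $\eta=1$, for example, the original condition is $\rho<1/2$. Convergence is in fact guaranteed for $\rho<1$, and is undecidable for each $\rho>1$.

Cycles and chaos are known for cobweb price dynamics (Hommes, 1994) and for gradient descent with large steps (Meng, Orvieto, Cao, & De Sa, 2024). Such examples do not rule out a convergence test. The closest earlier work is that of Blondel, Bournez, Koiran, and Tsitsiklis (2001). They use a theorem of Hooper (1966) to prove that global convergence is undecidable for saturated linear systems and for general continuous piecewise affine maps. The same theorem is used here. The new difficulty is that the map must come from a strictly convex charging problem. Cross-price effects on demand are then symmetric and nonnegative, and the map must lie arbitrarily near a regime in which every orbit converges.

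Section 2 states the problem. Section 3 treats $\eta(1+\rho)\le2$, and Section 4 proves undecidability for $\eta(1+\rho)>2$. Section 5 concludes. The PEV population is constructed in the Appendix.

## 2. Formulation of the convergence problem

### 2.1. Charging model

There are $T$ periods and $N$ PEVs. PEV $n$ chooses $u_n\ge0$, supported on a set of periods $\mathcal T_n$, with $\sum_tu_{nt}\le\Gamma_n$. Its response $u_n^*(p)$ to a price $p\in\mathbb R^T$ minimizes

$$\sum_t\big(p_tu_{nt}+g_{nt}(u_{nt})\big)-h_n\Big(\sum_tu_{nt}\Big),\qquad h_n(\omega)=-\delta_n(\omega-\Gamma_n)^2,\quad\delta_n>0 .$$

Let $U=\sum_nu_n^*$, and let $d\ge0$ be the base demand. As in Ma et al. (2016), the following assumptions apply.

- **(A1)** The generation cost $c$ is increasing, strictly convex and differentiable. Its derivative is $\kappa$-Lipschitz on an interval containing all attainable demands.
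- **(A2)** Each local cost $g_{nt}$ is increasing, strictly convex and differentiable, and $[g_{nt}']^{-1}$ is $\nu$-Lipschitz.

The *loop gain* is $N\kappa\nu$. For $\eta\in(0,2)$, the price iteration is

$$p^{k+1}=F(p^k),\qquad F(p)=(1-\eta)p+\eta\,c'(d+U(p)),\tag{1}$$

with $c'$ applied componentwise. The map $F$ is continuous. Its orbits are bounded, because $U$ is bounded and $|1-\eta|<1$. Its unique fixed point is the efficient price $p^{**}$. An instance is *globally convergent* if every orbit tends to $p^{**}$.

### 2.2. Conventions

A *PL function* is continuous and piecewise affine, with finitely many pieces and rational breakpoints and coefficients. A *PL instance* has PL marginal costs $c'$ and $g_{nt}'$, and otherwise rational data. Unmarked norms are Euclidean.

A *complete orbit* of a continuous map is a bounded orbit indexed by all of $\mathbb Z$. Two elementary facts will be used repeatedly.

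- **(F1)** Shifts of a bounded orbit toward $+\infty$ have a subsequence converging pointwise to a complete orbit. So do shifts of a complete orbit toward $-\infty$. In particular, every limit point of a bounded orbit lies on a complete orbit.
- **(F2)** If a bounded sequence indexed by $\mathbb Z$ satisfies $s_{k+1}\le(1-\varepsilon)s_k+C$ with $0<\varepsilon\le1$, then $s_k\le C/\varepsilon$ for all $k$.

## 3. Convergence up to the threshold

### 3.1. Convergence condition

**Theorem 3.1.** *Let $N\kappa\nu\le\rho$ and $b=\eta(1+\rho)-1$.*

*(i) If $b<1$, every orbit converges geometrically to $p^{**}$. When $\eta\ge1$, $\|p^k-p^{**}\|\le b^k\|p^0-p^{**}\|$.*

*(ii) If $b=1$, the instance is globally convergent exactly when $F$ has no orbit of least period two. This is decidable for PL instances.*

**Proof.** Put $L=\rho/\kappa$. Each PEV's cost is $1/\nu$-strongly convex. Hence $U=-\nabla\Phi$, where $\Phi$, the negative of the sum of the PEVs' optimal costs, is convex with $L$-Lipschitz gradient.

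Continue $c'$ with slope $\kappa$ outside a compact interval containing the attainable demands. The conjugate $c^*$ is then finite, differentiable and $1/\kappa$-strongly convex. The fixed point $p^{**}$ is the minimizer of

$$\Psi(p)=\sum_tc^*(p_t)-d\cdot p+\Phi(p).$$

(i) If $\eta\ge1$, then $F$ has Lipschitz constant at most $\eta-1+\eta\rho=b$.

Let $\eta<1$. Fix $p$, and put $s=c'(d+U(p))$ and $p^+=F(p)$. The function $m(q)=\sum_tc^*(q_t)-(d+U(p))\cdot q$ is minimized at $s$. The gap $D=m(p)-m(s)$ is at least $\|p-s\|^2/(2\kappa)$ by strong convexity. It is at least $\Psi(p)-\Psi(p^{**})$ by convexity of $\Phi$. Smoothness of $\Phi$ and strong convexity of $m$ give

$$\begin{aligned}\Psi(p^+)-\Psi(p)&\le m(p^+)-m(p)+\tfrac L2\|p^+-p\|^2\\&\le-\eta D+\frac{\eta b}{2\kappa}\|p-s\|^2\le-\eta\big(1-\max\{b,0\}\big)D.\end{aligned}\tag{2}$$

Thus $\Psi(p^k)-\Psi(p^{**})$ decays geometrically. By strong convexity, so does $\|p^k-p^{**}\|$.

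(ii) It suffices to show that every limit point $p$ of an orbit satisfies $F(F(p))=p$.

If $\eta\ge1$, the distance to $p^{**}$ is nonincreasing, so it is constant on the limit set. The Lipschitz bounds for $U$ and $c'$ are therefore attained between $p$ and $p^{**}$. Gradients of smooth convex functions are cocoercive, so equality forces $U(p)-U(p^{**})=-L(p-p^{**})$ and $c'(d+U(p))-p^{**}=-\rho(p-p^{**})$. Hence $F(p)-p^{**}=-(p-p^{**})$ throughout the limit set.

If $\eta<1$, then $\Psi$ is constant on the limit set, and all of (2) holds with equality. The first equality gives $U(p^+)-U(p)=-L(p^+-p)$. The last shows that the convex function $m(q)-\|q-s\|^2/(2\kappa)$ is minimal on the whole segment $[p,s]$, so $\nabla m(q)=(q-s)/\kappa$ there. It follows that

$$\kappa\nabla\Psi(p)=p-s,\qquad\kappa\nabla\Psi(p^+)=(1-\eta-\eta\rho)(p-s)=-(p-s).$$

The first identity also holds at the limit point $p^+$. So the step from $p^+$ reverses the step from $p$.

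For a PL instance, the existence of a two-cycle is a first-order sentence over the ordered field of reals. Such sentences are decidable (Tarski, 1951). ∎

### 3.2. Numerical example

Section 5.1 of Ma et al. (2016) has $N\kappa\nu\approx0.483$. Theorem 3.1 extends the guaranteed range there from $\eta<1.017$ to $\eta<1.348$. At $\eta=1$, with 24 periods and prices in $[0,0.3]$, it gives $\|p^k-p^{**}\|_1\le7.2\,(0.484)^k$. Accuracy $10^{-4}$ is therefore guaranteed after 16 iterations. The original bound is 334, and the reported simulation takes about 10.

## 4. Undecidability beyond the threshold

Throughout this section, $\eta\in(0,2)$ and $\rho$ are fixed rationals with $\eta(1+\rho)>2$, and $a=1-\eta$.

A Turing machine is *immortal* if it runs forever from some configuration, with any state and any infinite tape allowed. Otherwise it is *mortal*. Hooper (1966) proved that immortality of deterministic one-tape machines is undecidable.

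The reduction proceeds as follows. Lemma 4.1 identifies maps close to $-I$ that PEV populations can reproduce. Lemma 4.2 splits a machine step into small moves. Lemmas 4.3 and 4.4 provide switches and a clock that run these moves in order. Lemma 4.5 arranges that an oscillation persists only if the machine can run forever.

### 4.1. A reduced model

A *ridge term* on $\mathbb R^7$ is a field $\varphi(w\cdot q)w$, where $w$ is a nonzero rational vector and $\varphi$ is a bounded nonconstant PL function. Its *size* is $\|w\|_1^2\operatorname{Lip}\varphi$. Terms that vanish identically are omitted. Let $\operatorname{sat}(s)=\min\{1,\max\{0,s\}\}$.

A *model* is a map

$$\begin{aligned}M(q)&=-q-G(q)-\sigma\operatorname{sat}\big((1+a)q_1+G_1(q)\big)e_1,\\G(q)&=-\varepsilon q+\sum_j\varphi_j(w_j\cdot q)w_j,\end{aligned}\tag{3}$$

with rational $\varepsilon,\sigma>0$ and finitely many ridge terms. Its size is $\varepsilon+\sigma$ plus the sizes of those terms.

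Label 15 periods $-7,\dots,7$. Define $\iota:\mathbb R^7\to\mathbb R^{15}$ by $\iota(q)_0=0$ and $\iota(q)_{\pm i}=\pm q_i$.

**Lemma 4.1.** *There is $\varepsilon_0>0$, depending only on $\eta$ and $\rho$, with the following property. From a model of size at most $\varepsilon_0$, one can compute a price $\Pi$ and a 15-period PL instance such that:*

*(i) $N\kappa\nu\le\rho$, and $c'$ has three pieces, with slopes in the ratio $1:(1+\sigma):1$;*

*(ii) the complete orbits of $F$ are exactly the sequences $\Pi+\iota(q^k)$, where $(q^k)$ is a complete orbit of $M$;*

*(iii) all prices on these orbits lie between $0$ and $2\max_t\Pi_t$.*

The proof is given in the Appendix.

### 4.2. Machine steps as products of small moves

Let $\mathcal W$ consist of the ten vectors $e_i$ and $e_i+e_l$ ($i<l$) in $\mathbb R^4$. A *stretch* along $w\in\mathcal W$ is a map $z\mapsto z+\varphi(w\cdot z)w$ for which $f(s)=s+\|w\|^2\varphi(s)$ is an increasing PL bijection. It replaces $w\cdot z$ by $f(w\cdot z)$. It is *$\varepsilon$-small* if $\operatorname{Lip}\varphi\le\varepsilon$ and $|\varphi(0)|\le\varepsilon$.

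The next proof uses the standard encoding of tapes by real numbers (Koiran, Cosnard, & Garzon, 1994). It obtains invertibility from a history record, as in Bennett (1973).

**Lemma 4.2.** *Given a machine and a rational $\varepsilon>0$, one can compute $\varepsilon$-small stretches $S_0,\dots,S_{P-1}$ and a set $Z=\prod_{i=1}^4Z_i\subset[-1,1]^4$, with each $Z_i$ a finite union of closed rational intervals or points, such that:*

*(i) each $S_j\circ\dots\circ S_0$ maps $Z$ into $[-1,1]^4$;*

*(ii) $S=S_{P-1}\circ\dots\circ S_0$ has a forward orbit contained in $Z$ if and only if the machine is immortal.*

**Proof.** *Available operations.* Write $X(\theta)=\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix}$. For rational $|\theta|<1$, this is a positive multiple of a linear stretch along $(1,1)$, and hence a product of stretches. Direct multiplication gives

$$\operatorname{diag}(\tfrac83,\tfrac{16}{15})\,X(\pm\tfrac12)\operatorname{diag}(\tfrac12,1)\,X(\mp\tfrac14)=\begin{pmatrix}1&\pm1\\0&1\end{pmatrix}.$$

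So $z_i\leftarrow z_i\pm z_l$ is a product of stretches for $i\ne l$. Conjugating by a stretch along $e_l$ gives $z_i\leftarrow z_i\pm f(z_l)$ for any increasing PL bijection $f$. Every PL function is a difference of two such bijections. Thus $z_i\leftarrow z_i+f(z_l)$ is available for every PL function $f$.

*Encoding.* Assume without loss that the head moves at every step and that the machine stops only in designated halting states. Number the states from $0$, and let the symbols be $0,\dots,m-1$. Give the triple (state $\pi$, symbol $\alpha$ left of the head, scanned symbol $\beta$) the index $j=m^2\pi+m\alpha+\beta$. Let $D$ be the number of triples. When $\pi$ is nonhalting, let $\operatorname{next}(j)$ be the successor state.

For $0\le s<D$, put $\operatorname{push}_s(v)=(v+2s)/(2D)$, with inverse $\operatorname{pop}_s$. The intervals $I_s=\operatorname{push}_s[0,1]$ are disjoint subsets of $[0,1]$. Write $\operatorname{top}(v)=s$ for $v\in I_s$. Any rational-valued function of $\operatorname{top}(v)$ extends to a PL function of $v$.

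The registers $z_1,z_2$ hold the left and right half-tapes, with the scanned symbol on top of $z_2$. The register $z_3$ holds past triples. Put $Z_1=Z_2=\bigcup_{s<m}I_s$ and $Z_4=\{0\}$. Let $Z_3$ be the union of those $I_j$ for which both the state of $j$ and $\operatorname{next}(j)$ are nonhalting. On $Z$, the map $S$ acts in three stages.

1. Add $m^2\operatorname{next}(\operatorname{top}z_3)+m\operatorname{top}z_1+\operatorname{top}z_2$ to $z_4$. Now $z_4$ is the current triple $j$.
2. For $i=1,2,3$, add $2z_4$ to $z_i$, apply an increasing PL bijection $f_i$ to $z_i$, and subtract $2z_4$. Here $f_i(2j+v)=2j+f_{ij}(v)$, with $f_{ij}$ given below.
3. Subtract $\operatorname{top}z_3$ from $z_4$.

Suppose that triple $j$ writes the symbol $s$. Define

$$(f_{1j},f_{2j},f_{3j})=\begin{cases}(\operatorname{push}_s,\ \operatorname{pop}_\beta,\ \operatorname{push}_j)&\text{for a right move},\\(\operatorname{pop}_\alpha,\ \operatorname{push}_\alpha\circ\operatorname{push}_s\circ\operatorname{pop}_\beta,\ \operatorname{push}_j)&\text{for a left move},\end{cases}$$

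on the domains $I_\alpha$, $I_\beta$ and $[0,1]$. These are increasing affine maps into $[0,1]$, so the bijections $f_i$ exist. Stage 3 returns $z_4$ to $0$.

*Correctness.* Each $v\in[0,1]$ determines a finite or infinite string, obtained by popping while the value lies in $Z_1$. Every infinite string arises in this way. An infinite run of the machine, encoded from its second configuration onward, therefore gives an orbit in $Z$.

Conversely, take an orbit in $Z$. Extend the initial strings of $z_1,z_2$ arbitrarily to half-tapes, and start in state $\operatorname{next}(\operatorname{top}z_3)$. By induction, the register strings remain nonempty prefixes of the machine's half-tapes, and the states agree. So the machine never halts.

*Smallness.* For a stretch with function $f$, put $f_\theta=(1-\theta)\mathrm{id}+\theta f$. Then

$$f_{\theta'}\circ f_\theta^{-1}-\mathrm{id}=(\theta'-\theta)(f-\mathrm{id})\circ f_\theta^{-1}.$$

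The slopes of $f_\theta^{-1}$ and the values $f_\theta^{-1}(0)$ are bounded uniformly for $\theta\in[0,1]$. A fine partition of $[0,1]$ therefore factors the stretch into $\varepsilon$-small ones. Finally, shrink all coordinates by a common factor to obtain (i). This preserves smallness. ∎

### 4.3. Gates and a clock

Because cross-effects are symmetric, a coordinate that controls another is disturbed in return. A pair of ridge terms can cancel that disturbance.

**Lemma 4.3.** *Let $\xi=e\cdot q$ be a coordinate of $q$, and let $w$ be a sum of one or two other distinct coordinate vectors. Let $\mathcal V$ be a finite set of rationals with gaps at least $4\Delta$, and let $s_0\in(0,\Delta]$ be rational. For $v\in\mathcal V$, let $\varphi_v$ be a $\lambda$-Lipschitz PL function on $[-s_0,s_0]$ with $|\varphi_v|\le\lambda s_0$.*

*There is a sum $Q$ of at most two ridge terms, with values in the span of $e$ and $w$, size at most $9\lambda$, and $\|Q\|_\infty\le\lambda s_0$, such that:*

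*(i) $Q(q)=\varphi_v(w\cdot q)w$ if $\xi=v\in\mathcal V$ and $|w\cdot q|\le s_0$;*

*(ii) $|e\cdot Q(q)|\le\lambda\operatorname{dist}(\xi,\mathcal V)$ if $|w\cdot q|\le2\Delta$;*

*(iii) $Q(q)=0$ if $0\in\mathcal V$, $\varphi_0=0$ and $|\xi|+|w\cdot q|\le2\Delta$.*

**Proof.** Extend each $\varphi_v$ to a $\lambda$-Lipschitz PL function with the same bound that vanishes outside $[-2s_0,2s_0]$. Put

$$\varphi^+(s)=\tfrac12\sum_v\varphi_v(s-v),\qquad\varphi^-(s)=-\tfrac12\sum_v\varphi_v(v-s),$$

$$Q(q)=\varphi^+(\xi+w\cdot q)(e+w)+\varphi^-(\xi-w\cdot q)(e-w).$$

In each sum the supports have disjoint interiors. So $\varphi^\pm$ are $\lambda/2$-Lipschitz and bounded by $\lambda s_0/2$, which gives the bounds on $Q$.

If $\xi=v$ and $|w\cdot q|\le2\Delta$, the two coefficients are $\pm\frac12\varphi_v(w\cdot q)$. This proves (i). It also proves (ii), since $e\cdot Q$ is $\lambda$-Lipschitz in $\xi$. In (iii), both coefficients vanish. ∎

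Such a field will be called a *gate* controlled by $\xi$, with range $s_0$.

The next lemma is the only step that needs a nonquadratic generation cost. From here to the end of Section 4.4, constants in $O(\cdot)$ are absolute.

**Lemma 4.4.** *Let $B\in(0,1/32]$ and $\varepsilon\in(0,1)$ be rational, and let $\sigma=\varepsilon B$. For arbitrarily large $P$, one can compute rational points $Y_j,Y_j'\in[B/2,4B]\times[-2B,2B]$, indexed by $j$ modulo $P$, and planar fields*

$$G^\pm(y)=\sum_{w\in\{(1,0),(0,1),(1,1)\}}\varphi_w^\pm(w\cdot y)w$$

*such that:*

*(i) the PL functions $\varphi^\pm_w$ are $O(\varepsilon)$-Lipschitz, and are $O(\varepsilon B)$ on $[-8B,8B]$;*

*(ii) the $Y_j$ have distinct first coordinates, as do the $Y_j'$;*

*(iii) the maps $M^\pm(y)=-y-G^\pm(y)-\sigma\operatorname{sat}((1+a)y_1+G_1^\pm(y))e_1$ satisfy $M^+(Y_j)=-Y_j'$ and $M^-(-Y_j')=Y_{j+1}$.*

**Proof.** Let $C=\operatorname{diag}(1+\sigma,1)$. Property (iii) follows from

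$$G^+(Y_j)=C^{-1}(Y_j'+aY_j)-(1+a)Y_j,\qquad G^-(-Y_j')=Y_j'-Y_{j+1},\tag{4}$$

provided that the arguments of $\operatorname{sat}$ lie in the intended pieces, namely

$$0<(Y_j'+aY_j)_1<1,\qquad(Y_{j+1}+aY_j')_1>0.\tag{5}$$

First allow real data. Let $R$ be the counterclockwise rotation by $\vartheta=2\pi/P$. Put $\chi=-(2+\sigma)\sigma^{-1}\tan\vartheta$ and $X=X(\chi)$. Then

$$(XR)_{12}=\chi\cos\vartheta-\sin\vartheta=(1+\sigma)(\chi\cos\vartheta+\sin\vartheta)=(1+\sigma)(XR)_{21}.$$

Hence $C^{-1}(XR+aI)$ is symmetric. With $\bar y=(2B,0)$ and a unit vector $v$, define

$$Y_j=\bar y+BR^jv,\qquad Y_j'=\bar y+XR(Y_j-\bar y),$$

$$G^+(y)=C^{-1}\big(\bar y+XR(y-\bar y)+ay\big)-(1+a)y,\qquad G^-(y)=(X^{-1}-I)(y+\bar y).$$

These satisfy (4). Both fields are affine with symmetric matrices, so they have the required form. As $P\to\infty$, both $X$ and $R$ tend to $I$. Since $0<1+a<2$, conditions (5), (i) and the bounds on the points hold with room to spare for large $P$. For all but finitely many $v$, the $Y_j$ are distinct in each coordinate, and so are the $Y_j'$.

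Now replace the points and coefficients by nearby rationals. The errors in (4) can be made arbitrarily small while the coordinate gaps stay bounded below. Remove the error in component $i$ by adding a bounded PL interpolant in $y_i$. Its values and slopes are arbitrarily small. The requirements are finitely many rational equalities and inequalities, so suitable data can be found by search. ∎

### 4.4. An oscillation that persists only for immortal machines

Write $q=(y,x,z)\in\mathbb R^2\times\mathbb R\times\mathbb R^4$, so that $q_1=y_1$.

**Lemma 4.5.** *Given a machine, one can compute a model of arbitrarily small size, with $M(0)=0$, such that:*

*(i) if the machine is immortal, $M$ has a complete orbit on which $x$ alternates between $1$ and $-1$;*

*(ii) if the machine is mortal, the only complete orbit of $M$ is zero.*

**Proof.** *Parameters.* Choose a small absolute constant $B$, then a small $\varepsilon$, and put $\sigma=\varepsilon B$. Apply Lemmas 4.2 and 4.4, padding the list of stretches with identities so that the two values of $P$ agree. Let $4\Delta$ be the least gap in

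$$\mathcal V=\{0\}\cup\{(Y_j)_1\}_j\cup\{-(Y_j')_1\}_j.$$

Last, choose $E\le B$ to be a sufficiently small multiple of $\Delta$. All these parameters are rational. Rescale $Z$ and the $S_j$ by $E$, keeping their names. The cube in Lemma 4.2 becomes $[-E,E]^4$, and each stretch now has $|\varphi(0)|\le\varepsilon E$.

*Construction.* The field $G$ consists of $-\varepsilon q$ and four groups of terms.

(a) *Clock gates.* Three gates are controlled by $x$, with control values $\{-1,0,1\}$ and range $8B$. Their sum is $G^\pm(y)+\varepsilon y$ at $x=\pm1$, and their functions at $x=0$ are zero. Let $\lambda=O(\varepsilon)$, with $\lambda\ge\varepsilon$, be a common parameter for them in Lemma 4.3.

(b) *Data gates.* Ten gates, one for each $w\in\mathcal W$, are controlled by $y_1$, with control values $\mathcal V$ and range $4E$. Their sum is $S_j(z)-z+\varepsilon z$ at $y_1=(Y_j)_1$, and $\varepsilon z$ at $y_1=-(Y_j')_1$. Their functions at $y_1=0$ are zero. Their parameter is also $O(\varepsilon)$.

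(c) *Damping.* Put $\mu=6\lambda$. Let $\tau$ be the odd PL function that equals $\operatorname{dist}(x,\{0,1\})$ on $[0,2]$ and has slope $\varepsilon/\mu$ beyond $2$. Include the bounded term $(\varepsilon x-\mu\tau(x))e_x$.

(d) *Checks.* Choose a rational $\theta\in(0,1)$ for which $y_1+\theta y_2$ is injective on the grid $\{(Y_j)_1\}_j\times\{(Y_j)_2\}_j$. Seven linear forms $\ell\cdot q$ receive allowed sets $A_\ell$. For $y_1$, $y_2$ and $y_1+\theta y_2$, the allowed values are those taken at the points $Y_j$. For $y_1+z_i$, the allowed set is

$$\big((Y_0)_1+Z_i\big)\ \cup\ \bigcup_{j\ne0}\big((Y_j)_1+[-E,E]\big).$$

For each form include $-\omega_\ell(x+\ell\cdot q)(e_x+\ell)$. Here $\omega_\ell\ge0$ is PL, vanishes outside $[3/4,5/4]$, and has zero set exactly $1+A_\ell$ within $[7/8,9/8]$. Scale it so that its values and its Lipschitz constant are at most $\varepsilon E$. Let $\Omega(q)=\sum_\ell\omega_\ell(x+\ell\cdot q)$.

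There are at most 34 ridge terms, each of size $O(\varepsilon)$. So the model has size $O(\varepsilon)$, whatever the machine. All terms vanish at $q=0$.

*Step 1: bounds on complete orbits.* The bounds on the individual terms give

$$\|y^{k+1}\|_\infty\le(1-\varepsilon)\|y^k\|_\infty+O(\varepsilon B),\qquad\|z^{k+1}\|_\infty\le(1-\varepsilon)\|z^k\|_\infty+O(\varepsilon E).$$

By (F2), complete orbits have $y=O(B)$ and $z=O(E)$. With $B$ and $E/\Delta$ small enough, they therefore satisfy

$$|y_1|+|y_2|+\|z\|_\infty\le1/8,\qquad2\|z\|_\infty\le\Delta.\tag{6}$$

Under (6), $\Omega$ vanishes for $x\le5/8$. At $x=1$, it vanishes exactly when

$$y=Y_j\text{ for some }j,\qquad\|z\|_\infty\le E,\qquad z\in Z\text{ if }j=0.\tag{7}$$

*Step 2: exact simulation.* Suppose that $x=1$ and (7) holds. Then $\|S_j(z)\|_\infty\le(1+3\varepsilon)E\le2E$. In this iteration and the next, the gates operate within their ranges, $\tau(x)=0$, and the checks vanish. Lemmas 4.3(i) and 4.4(iii) give

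$$(Y_j,1,z)\ \mapsto\ (-Y_j',-1,-S_j(z))\ \mapsto\ (Y_{j+1},1,S_j(z)).\tag{8}$$

If the machine is immortal, Lemma 4.2 supplies a point $(Y_0,1,z)$ from which (7) and (8) hold forever. By (F1), this proves (i).

*Step 3: $|x|$ is nonincreasing on complete orbits.* By (6) and Lemma 4.3, the $x$-components of the clock gates have total magnitude at most

$$3\lambda\min\{\operatorname{dist}(x,\{-1,0,1\}),1\}\le\tfrac\mu2|\tau(x)|.$$

Hence $-x^{k+1}$ differs from $x^k-\mu\tau(x^k)-\Omega(q^k)$ by at most $\frac\mu2|\tau(x^k)|$. Also $|\tau(x)|\le|x|$, and $\Omega\le7\varepsilon E$ is nonzero only for $x>5/8$. For small $\varepsilon$, it follows that $-x^{k+1}$ has the sign of $x^k$, and

$$|x^{k+1}|\le|x^k|-\tfrac\mu2|\tau(x^k)|-\Omega(q^k).\tag{9}$$

Suppose that some complete orbit has $x\not\equiv0$. Then $|x^k|$ has a positive limit as $k\to-\infty$. By (F1), there is a complete orbit on which $|x|$ is a positive constant. On that orbit, (9) forces $|x|=1$ and $\Omega=0$. So (7) holds at every second iteration, and (8) yields an orbit of $S$ contained in $Z$. The machine is then immortal.

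*Step 4: complete orbits with $x\equiv0$.* The clock gates and checks vanish on such an orbit. The argument of $\operatorname{sat}$ has magnitude at most $2|y_1|+O(\varepsilon E)$, and $2\sigma\le\varepsilon/2$. Therefore

$$\|y^{k+1}\|_\infty\le(1-\varepsilon/2)\|y^k\|_\infty+O(\varepsilon E),$$

where the last term comes only from the data gates. By (F2), $y=O(E)$. For $E/\Delta$ small enough, Lemma 4.3(iii) now shows that the data gates vanish too. A second use of (F2) gives $y\equiv0$ and $z\equiv0$. Together with Step 3, this proves (ii). ∎

### 4.5. Main result

**Theorem 4.1.** *Fix rationals $\eta\in(0,2)$ and $\rho$ with $\eta(1+\rho)>2$. No algorithm decides whether a PL instance with $N\kappa\nu\le\rho$ is globally convergent. This remains true when $T=15$ and $c'$ has three affine pieces.*

**Proof.** Given a machine, apply Lemma 4.5 with size at most $\varepsilon_0$, and then Lemma 4.1. Since $M(0)=0$, the efficient price is $\Pi$.

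If the machine is mortal, the only complete orbit of $F$ is the constant one. By (F1), every orbit converges to $\Pi$.

If the machine is immortal, there is an orbit of positive prices on which the price of one period $t$ alternates between $\Pi_t+1$ and $\Pi_t-1$.

A test for global convergence would therefore decide immortality. ∎

**Corollary 4.1.** *For the same parameters and class of instances:*

*(i) some instance is not globally convergent, although $p^{**}$ is its only periodic point;*

*(ii) there is no computable function $K$ of the instance and a rational price bound $\varrho_{\max}$ such that every globally convergent instance reaches $\|p^k-p^{**}\|_1<1$ within $K$ iterations from every $p^0\in[0,\varrho_{\max}]^T$.*

**Proof.** (i) By compactness, a mortal machine halts within a number of steps independent of its configuration. So a search can confirm mortality. By Tarski's theorem, a search over periods can confirm that a periodic point other than $p^{**}$ exists. If every immortal machine gave such a point, running both searches would decide immortality.

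(ii) Take $\varrho_{\max}=2\max_t\Pi_t$. Whether every initial price in the box reaches the stated accuracy within $K$ iterations is decidable by Tarski's theorem. The answer would be yes for mortal machines. It would be no for immortal ones, by Lemma 4.1(iii). ∎

**Remarks.**

(i) For each globally convergent instance, a finite bound $K$ exists by compactness. Corollary 4.1(ii) shows that the iteration bound of Ma et al. (2016, Eq. (35)) has no computable extension to all convergent instances.

(ii) Theorem 4.1 holds for every fixed $T\ge15$, including $T=24$. Prices in added periods without PEVs converge because $|1-\eta|<1$.

(iii) The slopes of $c'$ can be made arbitrarily close in ratio, but Lemma 4.4 needs them to differ. Theorem 4.1 makes no claim about exactly quadratic generation costs, for which (1) is a gradient step.

## 5. Conclusions

The convergence condition of Ma et al. (2016) can be relaxed to $\eta(1+\rho)<2$. For PL instances, the boundary case is settled by checking for a two-cycle. Any further increase in the permitted loop gain makes global convergence undecidable, even with complete knowledge of all private costs.

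This is a worst-case result. It uses exact arithmetic and specially designed, time-dependent local costs and charging windows. Useful sufficient conditions may hold beyond the threshold for particular populations, but every sound test that always terminates must miss some convergent instances.

## Appendix. Proof of Lemma 4.1

The construction represents signed interactions on two mirrored copies of each coordinate, as Gremban (1996) does for linear systems. It places the desired dynamics on an attracting invariant set, in the spirit of Smale (1976). Constants in $O(\cdot)$ may now depend on $\eta$ and $\rho$.

### A.1. Vehicle types

A *type* consists of a window $W$, increasing PL bijections $\gamma_t$ for $t\in W$, and a rational $\beta>0$. Its *weight* is the largest slope of the $\gamma_t$. Its *ideal response* to a price deviation $r$ is the minimizer $v\in\mathbb R^W$ of

$$\sum_{t\in W}\Big(r_tv_t+\int_0^{v_t}\gamma_t^{-1}\Big)+\frac1{2\beta}\Big(\sum_{t\in W}v_t\Big)^2.\tag{10}$$

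Equivalently, $v_t=\gamma_t(A-r_t)$, where $A$ solves $\sum_tv_t=-\beta A$. By strong convexity, the Lipschitz constant of the response is at most the weight.

Put $(Jr)_t=-r_{-t}$, so that the fixed space of $J$ is the range of $\iota$. The *mirror* of a type has window $-W$, functions $s\mapsto-\gamma_{-t}(-s)$, and the same $\beta$. Its response is $Jv(Jr)$.

Let $\|w\|_1=1$, $m>0$ and $\operatorname{Lip}\varphi\le m/20$. Put $\psi(s)=s/4-\varphi(s)/m$, whose slopes lie in $[1/5,3/10]$. The type $\mathcal R(w,\varphi,m)$ uses period $0$ and the periods $t_i=i\operatorname{sign}w_i$ with $w_i\ne0$. Its data are

$$\gamma_{t_i}(s)=m|w_i|s,\qquad\gamma_0(s)=m\big(\psi^{-1}(s)-2s\big),\qquad\beta=m.$$

The slopes of $\gamma_0$ lie in $[4m/3,3m]$, so the weight is at most $3m$. Solving for $A$ gives

$$A=r_0+\psi\Big(\sum_i|w_i|r_{t_i}-2r_0\Big).$$

At $r=\iota(q)$, this type and its mirror therefore have total response

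$$\iota\Big(-\varphi(w\cdot q)w+m\big(\tfrac14ww^{\mathsf T}-\operatorname{diag}|w_i|\big)q\Big).\tag{11}$$

### A.2. The population

Since $\eta\rho>1+a>0$, a rational $\zeta\in(0,1+a)$ can be fixed with $1+a+6\zeta<\eta\rho$. Rescale the ridge terms of the model so that $\|w_j\|_1=1$, which preserves their sizes. Put $m_j=20\operatorname{Lip}\varphi_j$. The population has three kinds of types.

1. For each $j$, include $\mathcal R(w_j,\varphi_j,m_j)$. Include $\mathcal R(\Sigma w_j,0,m_j)$ for each of the 127 diagonal sign matrices $\Sigma\ne I$. Include the mirrors of all these types. The off-diagonal linear terms in (11) cancel in the sum. The total response at $\iota(q)$ is thus $\iota\big(-\sum_j\varphi_j(w_j\cdot q)w_j-Dq\big)$, with $D$ diagonal and $0\le D_{ii}=O(\varepsilon_0)$.

2. For $i=1,\dots,7$, include a type on $\{i,-i\}$ with $\gamma_t(s)=\zeta_is$ and $\beta=2\zeta_i$, where $\zeta_i=\zeta-D_{ii}$. For this type $A=(r_i+r_{-i})/4$.

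3. Include a type on all periods with $\gamma_t(s)=\zeta_0s$ and $\beta=15\zeta_0$, where $\zeta_0=1+a-\varepsilon-\zeta$. For this type $A=\sum_tr_t/30$.

For small $\varepsilon_0$, all the $\zeta_i$ are positive, and the total weight $\Theta\le1+a+6\zeta+O(\varepsilon_0)$ satisfies

$$(1+\sigma)\Theta\le\eta\rho.\tag{12}$$

The total ideal response $V$ commutes with $J$, and $V(\iota(q))=-\iota\big((1+a)q+G(q)\big)$. Define the *ideal map*

$$F^\circ(r)=ar+V(r)-\sigma\operatorname{sat}(-V_1(r))e_1+\sigma\operatorname{sat}(V_{-1}(r))e_{-1}.$$

It commutes with $J$, and $F^\circ\circ\iota=\iota\circ M$.

Let $-L_0r$ be the total response of the types in items 2 and 3 when $D$ and $\varepsilon$ are set to zero. The matrix $L_0$ is symmetric and preserves the subspace $\mathcal S=\{r:r_t=r_{-t}\text{ for all }t\}$. Its eigenvalues on $\mathcal S$ lie in $[0,1+a-\zeta/2]$. The map $F^\circ$ differs from $aI-L_0$ by an $O(\varepsilon_0)$-Lipschitz map. Since $r-Jr\in\mathcal S$,

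$$\begin{aligned}\|F^\circ(r)-JF^\circ(r)\|&=\|F^\circ(r)-F^\circ(Jr)\|\\&\le\big(\max\{|a|,1-\zeta/2\}+O(\varepsilon_0)\big)\|r-Jr\|.\end{aligned}$$

The factor is below $1$ for small $\varepsilon_0$. By (F2), every complete orbit of $F^\circ$ lies in the range of $\iota$. So the complete orbits of $F^\circ$ are exactly the images of those of $M$.

### A.3. From types to PEVs

Let $\Lambda$ be a large rational, to be fixed in Section A.4. Choose an integer $K_0$ that clears the denominators of all the weights. Represent a type of weight $\theta$ by $K=K_0\theta$ identical PEVs with window $W$. Write their total demand in period $t\in W$ as $\Lambda+v_t$. Let $\bar U_t$ be $\Lambda$ times the number of types whose window contains $t$.

For a large rational $s_*$, define

$$\eta c'(s)=s+\sigma\operatorname{sat}(s-s_*).$$

Choose $d\ge0$ so that $d_t+\bar U_t$ equals $s_*$ for $t=-1$, equals $s_*+1$ for $t=1$, and equals $s_*+1+\Lambda$ otherwise. Put $\Pi_t=c'(d_t+\bar U_t)$ and $r=p-\Pi$. Give each PEV of a type the data

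$$g_{nt}'(u)=H-\Pi_t+\gamma_t^{-1}(Ku-\Lambda),\qquad\delta_n=\frac K{2\beta},\qquad\Gamma_n=\frac{|W|\Lambda+\beta H}K.$$

Here $H$ is a rational large enough that $g_{nt}'(0)>0$ and $\beta H\ge15\Lambda$ for every type. Assumptions (A1) and (A2) hold with $\kappa=(1+\sigma)/\eta$ and $\nu=1/K_0$. Since $N=K_0\Theta$, inequality (12) gives $N\kappa\nu\le\rho$. This proves (i).

The derivative of a PEV's cost with respect to $u_{nt}$ is $r_t+\gamma_t^{-1}(v_t)+\beta^{-1}\sum_sv_s$. So the actual response of a type minimizes (10) subject to $v_t\ge-\Lambda$ and $\sum_tv_t\le\beta H$. This feasible set contains $[-\Lambda,\Lambda]^W$. If $\widetilde V$ is the total actual response, the next price deviation satisfies

$$\|r^+-ar-\widetilde V(r)\|_\infty\le\sigma.\tag{13}$$

Moreover, $r^+=F^\circ(r)$ whenever every ideal response, and their sum, has all components in $[-\Lambda,\Lambda]$.

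### A.4. The charging constraints create no further complete orbits

First replace every $\varphi_j$ by zero, keeping $m_j$. The ideal response of each type $i$ is then $-L_ir$, with $L_i$ positive definite on its window. The symmetric matrix $L=\sum_iL_i$ acts as $\lambda_*=1+a-\varepsilon$ on the range of $\iota$. On the orthogonal complement $\mathcal S$, its eigenvalues are at most $1+a-\zeta/2+O(\varepsilon_0)$. Hence $\|L\|=\lambda_*$ for small $\varepsilon_0$.

Let $v_i$ be the constrained response of the linear type $i$, and let $\bar V=\sum_iv_i$. Since $0$ is feasible, optimality gives $v_i^{\mathsf T}L_i^{-1}v_i\le-r\cdot v_i$, with the inverse taken on the window. By the Cauchy–Schwarz inequality,

$$\|\bar V\|^2=\sum_i\bar V\cdot v_i\le(\bar V^{\mathsf T}L\bar V)^{1/2}(-r\cdot\bar V)^{1/2}.$$

So $\|\bar V\|^2\le-\lambda_*r\cdot\bar V$, which is equivalent to $\|\bar V+\lambda_*r/2\|\le\lambda_*\|r\|/2$. Taking $\varepsilon_0\le\eta$ gives

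$$\|ar+\bar V\|\le\max\{a,\lambda_*-a\}\|r\|=(1-\varepsilon)\|r\|.$$

Now restore the bounded functions $\varphi_j$. Each $\gamma_0^{-1}$ changes by a bounded function, so the gradient of (10) changes by a bounded amount. By strong convexity, each minimizer moves by at most a constant that is independent of $r$ and of the feasible set. With (13), this yields

$$\|r^+\|\le(1-\varepsilon)\|r\|+C_0,$$

where $C_0$ is computable and independent of $\Lambda$, $s_*$ and $H$. The same argument without constraints gives this bound for $F^\circ$.

By (F2), the complete orbits of both maps lie in the ball $\|r\|\le C_0/\varepsilon$. Choose $\Lambda$ to exceed every ideal response, and their sum, in magnitude on that ball. The two maps then agree on the ball, so they have the same complete orbits. This proves (ii). Finally, choose $s_*$ large enough that every $\Pi_t>C_0/\varepsilon$, and then choose $H$. This proves (iii). ∎
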